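\documentclass[a4paper,twoside,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}
\newcommand{\Z}{\mathbb{Z}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title[Average speed in mixed Hegselmann-Krause dynamics]{Average speed in mixed Hegselmann-Krause dynamics on lattices:\\ dimension four is critical}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks

\begin{abstract}
We ask how large an infinite social graph must be for an individual in the mixed Hegselmann-Krause model to keep changing its opinion at a positive average speed. We consider group interaction, bounded initial opinions, and degrees of stubbornness whose conditional means are bounded away from one. On graphs of bounded degree and at most quartic growth, in particular on $\Z^d$ with $d\le4$, every individual has average speed zero almost surely. On $\Z^d$ with $d\ge5$ this fails already for the synchronous model with scalar opinions. If the confidence threshold is small enough compared with the range of opinions, there is an initial configuration from which an individual crosses a fixed interval at a positive rate forever.
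\end{abstract}

\maketitle

\section{Introduction}
In the Hegselmann-Krause (HK) model~\cite{HK}, each individual repeatedly moves to the average of the opinions that lie within a confidence threshold of its own. The mixed HK model of Li~\cite{mHK,mHK2} lets individuals be stubborn to a varying degree and restricts their interactions to a social graph. On a finite graph, a truncated quadratic energy decreases at each step by at least a multiple of the sum of the squared increments~\cite{RMF,BS,mHK}. Hence the increments tend to zero. In the synchronous model the opinions even converge; see~\cite{PFT}. Finite systems that move forever have been found when individuals have different thresholds~\cite{ET,HOW}.

Li~\cite{Li} extended the mixed model to infinite graphs. Lemma~10 of~\cite{Li} asserts that the increments of each individual still tend to zero on every locally finite graph. The argument takes the limit of the finite energies, but this limit is in general infinite, and energy can then flow in from far away. We ask on which graphs this inflow can keep an individual moving at a positive average speed.

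The closest results that we know are those of Gallay and Slijep\v{c}evi\'c~\cite{GS} and Slijep\v{c}evi\'c~\cite{S} on continuous-time dissipative systems of infinite energy. They prove that local dissipation vanishes on time average in dimensions one and two, and their framework gives no such conclusion from dimension three on. For the mixed HK model we show that the answer changes between dimensions four and five. In particular, Lemma~10 of~\cite{Li} does not hold in its stated generality, and Theorem~\ref{T1} below is a substitute for it.

We recall the model under group interaction. The \emph{social graph} $G$ is locally finite and has edge set $E$. Individual $i$ has an opinion $x_i(t)$ in a Euclidean space and a \emph{degree of stubbornness} $\alpha_i(t)\in[0,1]$. Given the threshold $\epsilon>0$, an edge $ij\in E$ is \emph{active} at time $t$ if $\|x_i(t)-x_j(t)\|\le\epsilon$. The active edges form the \emph{profile}. Let $\mathscr N_i(t)$ consist of $i$ and its neighbors in the profile. Then
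\begin{equation}\label{mHK}
x_i(t+1)=\alpha_i(t)x_i(t)+\frac{1-\alpha_i(t)}{|\mathscr N_i(t)|}\sum_{j\in\mathscr N_i(t)}x_j(t).
\end{equation}
The \emph{synchronous} model is the case $\alpha_i(t)\equiv0$. The initial opinions are deterministic. The degrees of stubbornness may be random, and $\mathscr F_t$ is the $\sigma$-field generated by those before time $t$. We write $\dot z(t)=z(t+1)-z(t)$ for any sequence $z$, and say that individual $i$ \emph{slows down} if
\[
\frac1T\sum_{t<T}\|\dot x_i(t)\|\to0\quad\hbox{as }T\to\infty .
\]

\section{Main results}
The first theorem assumes that there is $\beta>0$ with
\begin{equation}\label{beta}
\mathbb E[1-\alpha_i(t)\mid\mathscr F_t]\ge\beta\quad\hbox{for all }i\hbox{ and }t.
\end{equation}
This covers all deterministic degrees of stubbornness that are bounded away from one. It also covers schedules that are independent and identically distributed in time, as in~\cite{Li}, provided that $\sup_i\mathbb E\,\alpha_i(0)<1$.

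\begin{theorem}\label{T1}
For group interaction, assume that $G$ has bounded degree, that the initial opinions are bounded and that \eqref{beta} holds. Let $o$ be a vertex and $0<D\le4$, and suppose that the ball of radius $R$ around $o$ has $O(R^D)$ vertices. Then $o$ slows down almost surely, and
\[
\mathbb E\sum_{t<T}\|\dot x_o(t)\|^2=
\begin{cases}O(T^{D/4})&\hbox{if }D<4,\\ O(T/\log T)&\hbox{if }D=4.\end{cases}
\]
\end{theorem}

The second theorem shows that on lattices the restriction to four dimensions is necessary. It uses neither stubbornness nor randomness.

\begin{theorem}\label{T2}
Consider the synchronous model with scalar opinions on the nearest-neighbor lattice $\Z^d$, where $d\ge5$. For every $\epsilon>0$ there are initial opinions in $[0,10^{301}\epsilon]$, an interval $J$ of positive length and $c_0>0$ such that, for all large $T$, the opinion at the origin crosses $J$ at least $c_0T$ times before time $T$. In particular,
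\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}|\dot x_0(t)|>0 .
\]
\end{theorem}

Thus, in the synchronous model on $\Z^d$, everyone slows down from every bounded initial configuration if and only if $d\le4$. We have not tried to reduce the constant $10^{301}$. We make no claim about pair interaction, about schedules that violate \eqref{beta}, or about the sharpness of the rates in Theorem~\ref{T1}.

Here is a heuristic reason for the number four. A region of diameter $L$ in $\Z^d$ with bounded opinions can transmit a force of order $L^{d-2}$. It needs time $L^2$ to move by a unit distance, so it transmits power $L^{d-4}$. For $d\ge5$, large and slow regions therefore have power to spare, and the difficulty is to turn slow motion into fast motion. We do this with an infinite sequence of devices resembling music boxes, each driven by a larger and slower one.

\section{Properties of the model}
We write $\Delta h(i)=\sum_{j\sim i}(h(j)-h(i))$ for the Laplacian of a graph. The letter $C$ denotes constants that may change from line to line.

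\subsection{A weighted energy}
As in~\cite{GS,S}, we localize the energy. The two extra dimensions come from a second summation by parts, of Gagliardo-Nirenberg type, which is valid on every profile. Let
\[
y_i(t)=\frac1{|\mathscr N_i(t)|}\sum_{j\in\mathscr N_i(t)}(x_j(t)-x_i(t)),\qquad\hbox{so that}\qquad \dot x_i=(1-\alpha_i)y_i .
\]

\begin{lemma}[local dissipation]\label{energy}
Assume that the degrees and the initial opinions are bounded, and let $\beta>0$. Let $\chi\ge0$ be finitely supported, let $g_i\ge\max_{j\sim i}|\chi_i-\chi_j|$, and put $\psi_i=\chi_ig_i$. Define
\[
\kappa=\sum_{i:\,\chi_i>0}g_i^4+\sum_{ij\in E}(\psi_i-\psi_j)^2,\qquad
Z_t=\sum_{ij\in E}(\chi_i\wedge\chi_j)^4\big(\|x_i(t)-x_j(t)\|^2\wedge\epsilon^2\big).
\]
Then, with $C$ independent of $\chi$, $g$ and $t$,
\[
Z_{t+1}-Z_t\le-\sum_i\chi_i^4\big(2(1-\alpha_i(t))-\beta\big)\|y_i(t)\|^2+C\kappa .
\]
\end{lemma}

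\begin{proof}
Let $A$ be the set of active edges at time $t$, and put $n_i=|\mathscr N_i(t)|$ and $c_{ij}=(\chi_i\wedge\chi_j)^4$. Define
\[
W=\sum_i\chi_i^4\|y_i\|^2,\qquad Q=\sum_{ij\in A}(\psi_i^2+\psi_j^2)\|x_i-x_j\|^2 .
\]
The terms of $Z_t$ from inactive edges cannot increase. Hence
\begin{align*}
Z_{t+1}-Z_t&\le\sum_{ij\in A}c_{ij}\big(2\langle x_i-x_j,\dot x_i-\dot x_j\rangle+2\|\dot x_i\|^2+2\|\dot x_j\|^2\big)\\
&\le-2\sum_i\chi_i^4\big(n_i\langle y_i,\dot x_i\rangle-(n_i-1)\|\dot x_i\|^2\big)
+2\sum_i\sum_{j\in\mathscr N_i}(\chi_i^4-c_{ij})\langle x_j-x_i,\dot x_i\rangle\\
&\le-2\sum_i\chi_i^4(1-\alpha_i)\|y_i\|^2+C\sqrt{WQ}.
\end{align*}
The last line uses $0\le\chi_i^4-c_{ij}\le4\chi_i^2\psi_i$ and the Cauchy-Schwarz inequality. A second summation by parts gives
\[
Q=-2\sum_i\psi_i^2n_i\langle x_i,y_i\rangle-\sum_{ij\in A}(\psi_i^2-\psi_j^2)\langle x_i+x_j,x_i-x_j\rangle .
\]
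The opinions stay bounded, since \eqref{mHK} takes convex combinations. Therefore $Q\le C\sqrt{W\kappa}+C\sqrt{Q\kappa}$, and so $Q\le C(\sqrt{W\kappa}+\kappa)$. By Young's inequality, the term $C\sqrt{WQ}$ above is at most $\beta W+C\kappa$.
\end{proof}

\subsection{A machine in $\Z^5$}
In this and the next two subsections the model is synchronous and scalar, $\epsilon=1$ and $M=10^{300}$. We build an induced subgraph of $\Z^5$, the \emph{machine}, with initial opinions in $[-M,2M]$. All other vertices get the opinion $3M$, so they never interact with the machine.

The machine consists of large boxes, called \emph{blocks}, joined by short \emph{links}. Suppose that blocks $B$ and $B'$ have facing faces containing $o$ and $o+(n+2)e$, where $e$ is a coordinate direction. Let $e_1,\dots,e_4$ be the positive coordinate directions orthogonal to $e$. A link of length $n$ with these two \emph{feet} consists of the path from $v=o+e$ to $v'=o+(n+1)e$ and the eight vertices $v+e_i$ and $v'-e_i$. The five vertices $v,v+e_1,\dots,v+e_4$ form a \emph{port} of $B$ with \emph{tip} $v$. Likewise $v'$ and the vertices $v'-e_i$ form a port of $B'$.

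A \emph{contact} is a link of length $1$. Its two ports are joined only by the \emph{contact edge} $vv'$. A \emph{wire} is a link of length $n_0=100M$.

Consider a half-space of $\Z^5$ with one port. Let $\phi$ be the potential of a unit current from the tip to infinity, so that $\Delta\phi=-\mathbf 1_v$ and $\phi$ vanishes at infinity. Put $r=\phi(v)=\max\phi$ and $\rho=1+2r$.

\begin{lemma}[ports]\label{port}
We have $0\le\phi(i)\le C(1+|i-v|)^{-3}$ and $r\le7/18$. Thus $1<\rho<1.78$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the Green function of $\Z^5$, with $\Delta\Gamma=-\mathbf 1_0$. The return probability of simple random walk on $\Z^5$ is $0.1351\ldots<1/7$; see~\cite{Mon}. Hence $\Gamma(i)\le\Gamma(e)<1/60$ for $i\ne0$, and $\Gamma(0)=\Gamma(e)+1/10$. By reflection, the Green function of the half-space is $O(|i-j|^{-3})$, which gives the decay of $\phi$. Between boundary vertices it is at most $\frac1{10}\mathbf 1_{i=j}+\frac1{30}$.

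Send a flow of $1/3$ from $v$ to $o$, and a flow of $1/6$ from $v$ through $v+e_i$ to $o+e_i$ for each $i$. Continue with the electrical flow in the half-space. Thomson's principle gives $r\le\frac13+\frac1{10}\cdot\frac29+\frac1{30}=\frac7{18}$.
\end{proof}

The machine has levels $k\ge k_0$, where $k_0$ is a large constant. Put
\begin{gather*}
\ell_k=2^{k^8},\qquad\delta_k=2^{-k^7},\qquad\eta_k=2^{-k^{15/2}},\qquad\gamma_k=\sqrt{\eta_k},\\
w_k=\ell_k^{32},\qquad\tau_k=\ell_k^{28},\qquad T_k=k^6\tau_k,\qquad K_k=\lfloor(1-2k^{-2})T_{k+1}/T_k\rfloor .
\end{gather*}
An omitted level index is $k$. Asymptotic notation refers to $k\to\infty$, with constants that may depend on $M$. Note that $\ell_{k+1}/\ell_k=\delta^{-8+o(1)}$ and $K=\delta^{-224+o(1)}$. Also $\gamma$ is smaller than every fixed power of $\delta$, while $\eta=\ell^{-o(1)}$. For $1\le j\le K$ put
\[
c=M+7.9,\quad f^*=\frac{c\rho}{c+\rho},\quad\theta_j=M-e^{-jT_k/\tau_{k+1}},\quad b_j=\theta_j-\rho-\frac{\delta\rho}{c+\rho}.
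\]

Two infinite blocks, the lower and upper \emph{rails}, have values $-M$ and $2M$. To \emph{wire} two blocks with conductance $g$ is to join them by $\lceil g(n_0+2r)\rceil$ wires. To \emph{tie} a block to the value $a$ with conductance $g$ is to wire it to the lower and upper rails with conductances $g(2M-a)/(3M)$ and $g(a+M)/(3M)$. Numbers of contacts are rounded up. Level $k$ consists of the following blocks and links.
\begin{itemize}
\item There are $K$ \emph{tines}, each of mass $k^2\tau w$. Each is wired to the drum of level $k+1$ with conductance $Mw/(M+4)$, and to the lower rail with conductance $4w/(M+4)$.
\item Each tine has $131$ \emph{anchors}, each of mass $\tau w$ and tied to its value with conductance $w/\eta$. One anchor is the \emph{catch}. It has value $0$ and is joined to tine $j$ by $b_jw$ contacts. The others are the \emph{rungs}. For $1\le i\le130$, rung $i$ has value $M-2+i/10$ and is joined to the tine by $100^{i+1}w$ contacts.
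\item There are $K$ \emph{fingers}, each of mass $k\tau\delta w/c$ and tied to $0$ with conductance $\delta w/c$. Finger $j$ is joined to tine $j$ by $\delta w$ contacts, and to the drum of level $k$ by $\delta^2w$ contacts.
\item There is one \emph{drum}, of mass $\tau\delta^2w/(M+4)$. It is tied to $M+8$ with conductance $\delta^2w/(M+4)$.
\end{itemize}
A block of mass $m$ is to have about $m/11$ vertices. All masses are $\ell^{60+o(1)}$, and the level has $\ell^{32+o(1)}$ links.

The intended motion is as follows. The drum of level $k+1$ rises slowly and tears the tines off their catches, one every $T_k$ steps. A freed tine flies up and carries its finger along. Near the top the finger comes loose and falls back, dragging the drum of level $k$ down for a moment. This pulse returns the tines of level $k-1$ to their catches. The rungs restore the amplitude lost along the way. A slowly moving mass that triggers small events one at a time also appears in the finite chain of Ye and Goel~\cite{YG}, where each event occurs only once.

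We now place the blocks. Let $h=n_0+2$ and $L=\ell^{12}$. The rails are
\[
\{a\in\Z^5:a_4\le-h,\ a_5\ge0\}\quad\hbox{and}\quad\{a\in\Z^5:a_5\le-h,\ a_4\ge0\}.
\]
A block of level $k$ has the form $\mathcal R\times[0,n]\times[0,L]^2$ with $\mathcal R$ a rectangle in $\Z^2$. It therefore faces both rails at distance $h$. The rectangles are laid out from left to right, level by level.
\begin{itemize}
\item The drum has width $L$ and occupies the heights $[0,4KL]$.
\item Finger $j$ has width $L$, occupies the heights $[3jL,3jL+L]$, and lies at distance $3$ to the right of the drum.
\item Tine $j$ has width $200L$, occupies the same heights, and lies at distance $3$ to the right of finger $j$. Its anchors are squares of side $L$. They lie in a row at distance $3$ above it, with gaps of $3$ between them.
\item The drum of level $k+1$ lies at distance $h$ to the right of the tines.
\end{itemize}
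Choose $n$ so that $11|B|$ equals the prescribed mass up to a relative error $\ell^{-12+o(1)}$. All sides of $B$ are then $\ell^{12+o(1)}$.

Two blocks that are to be linked face each other, at the right distance, along a four-dimensional box with sides $\ell^{12+o(1)}$. We put the feet on a grid of mesh $\ell^3$ in this box, at distance at least $\ell^3$ from its boundary. There is room for $\ell^{36+o(1)}$ feet, which is enough. The induced subgraph has no edges other than those described.

Write $B^+$ for the block $B$ together with its ports. A \emph{half-cell} of a link of level $k$ consists of one of its ports and the vertices of the corresponding block within sup-distance $\ell$ of the foot. The vertices at distance exactly $\ell$ form the \emph{rim}. The \emph{cell} is the union of the link and its two half-cells.

Given values $z$ and $z'$ for the two blocks of a link of length $n$, let $I=(z'-z)/(n+2r)$. The \emph{loaded state} of the cell equals $z+I\phi$ on the first half-cell, equals $z'-I\phi$ on the second, and has increments $I$ along the path. It is harmonic off the rims.

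It remains to give the initial opinions. Rails and anchors get their values, tines get $\rho-2\gamma$, and fingers get $f^*-\gamma$. Drums get the value $q$ with $M(q-4)/(M+4)=M-1$. We call the wires, the tine--catch contacts and the tine--finger contacts \emph{preloaded}. In their cells, off the rims, we use the loaded state. Every other vertex of $B^+$ gets the value of $B$.

The \emph{truncation at level $N$} is obtained by deleting all higher levels and all blocks of level $N$ other than the drum, together with their links. The remaining lemmas concern a truncated machine, and all estimates are uniform in $N$.

\subsection{Reduction to one value per block}
For $i\in B^+$, let $\pi_i$ be one plus the degree of $i$ in $B^+$. For a finite block, let $\zeta$ equal $1$ on the rims and outside the cells, vanish at the tips, and be harmonic on the rest of $B^+$. Define
\[
m_B=\sum_{i\in B^+}\pi_i\zeta_i,\qquad z_B(t)=\frac1{m_B}\sum_{i\in B^+}\pi_i\zeta_ix_i(t).
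\]
Then $m_B$ is the prescribed mass up to a relative error $\ell^{-12+o(1)}$. Also $z_B(0)$ is within $\ell^{-20}$ of the prescribed value. For a rail, $z_B$ is its constant value. We write $\approx$ for equality up to an error $\ell^{-1+o(1)}$. Such an error is $o(\eta)$.

While all edges of $B^+$ are active, $\pi_i\dot x_i=\Delta x_i$ at every vertex of $B^+$ other than a tip. Since $\zeta$ vanishes at the tips, summation by parts gives
\begin{equation}\label{force}
m_B\dot z_B=\sum_{\text{links at }B}F,\qquad F=\frac{x_v-\bar x}{r'} .
\end{equation}
Here $v$ is the tip of the link, $\bar x$ is a weighted average of $x$ over the rim, and $r'$ is the effective resistance from the tip to the rim. The same summation by parts, applied to $\phi$ in one half-cell, gives $r'=r+O(\ell^{-3})$. We call $F$ the \emph{force} of the link on $B$. It is bounded, so
\begin{equation}\label{slow}
|\dot z_B|\le\ell^{-28+o(1)} .
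\end{equation}

\begin{lemma}[blocks are almost constant]\label{flat}
Suppose that all edges of $B^+$ are active before time $t$. If $B$ is finite, then $x_i(t)\approx z_B(t)$ on the rims and outside the cells. If $B$ is a rail, then $x_i(t)\approx z_B$ on each rim, with the error belonging to the level of that rim, and $|x_i(t)-z_B|\le0.01$ outside the cells.
\end{lemma}

\begin{proof}
On $B$ we have $\pi_i\dot x_i=\Delta_Bx_i+J_i$. Here $|J_i|\le1$, and $J$ is supported on the vertices adjacent to ports. Let $P=\mathrm{Id}+\pi^{-1}\Delta_B$ and $p_s(i,j)=P^s(i,j)/\pi_j$.

We use the following Gaussian bound of Delmotte~\cite{Del}. A reversible nearest-neighbor walk on $\Z^5$, whose edge and loop weights are bounded above and below by positive constants, satisfies
\[
p_s(i,j)\le C(1+s)^{-5/2}\exp\big(-|i-j|^2/C(1+s)\big).
\]
The walk $P$ is the image of such a walk under folding in the faces of $B$. To see this, unfold $B$ and double each weight once for every mirror that contains the edge or loop. So $P$ obeys the same bound for $s\le\lambda^2$, where $\lambda$ is the shortest side of $B$. For a rail this covers all $s$. A finite block with longest side $\Lambda$ has absolute spectral gap at least $1/(C\Lambda^2)$, so for $s\ge\lambda^2$
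\[
|p_s(i,j)-1/\pi(B)|\le C\lambda^{-5}e^{-(s-\lambda^2)/C\Lambda^2}.
\]
It follows that
\begin{align*}
\sum_{s\ge0}|p_s(i,j)-1/\pi(B)|&\le C(1+|i-j|)^{-3}+\ell^{-36+o(1)},\\
\sup_sp_s(i,j)&\le C(1+|i-j|)^{-5}+\ell^{-60+o(1)} .
\end{align*}
For a rail, $1/\pi(B)$ and the powers of $\ell$ are absent.

The first inequality bounds the effect of the sources $J$ at one foot $o$ on the deviation of $x_i(t)$ from the $\pi$-weighted mean. This effect is at most $C(1+|i-o|)^{-3}+\ell^{-36+o(1)}$. The initial perturbation in the cell of $o$ is $O((1+|j-o|)^{-3})$ at $j$, and its effect obeys the same bound. Indeed, for $|j-o|\ge|i-o|/2$ we use that $P^t$ is stochastic, and for the other $j$ we use the second inequality.

The feet of one level on $B$ lie in at most ten hyperplanes and are $\ell^3$-separated. So for $n\ge2$ the $n$th nearest to $i$ is at distance at least $\ell^3n^{1/4}/C$. If $i$ is on a rim or outside the cells, the nearest is at distance at least $\ell$. Their total effect is therefore at most
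\[
C\ell^{-3}+C\ell^{-9}\big(\ell^{32+o(1)}\big)^{1/4}+\ell^{32-36+o(1)}=\ell^{-1+o(1)} .
\]
A finite block carries links of at most two consecutive levels. Its $\pi$-weighted mean differs from $z_B$ by at most $\ell^{-23+o(1)}$, which bounds the fraction of its volume in cells. This proves the claim for finite blocks.

For a rail we sum over the levels. The total is at most $0.01$ when $k_0$ is large. At a rim of level $k$, the levels from $k-1$ on contribute at most $\ell_k^{-1+o(1)}$. The lower levels have at most $\ell_k^{32+o(1)}$ feet, all at distance at least $\ell_{k-1}^{12}$, so they contribute at most $\ell_k^{-4+o(1)}$.
\end{proof}

Let $\omega=\ell^7$. A contact is \emph{engaged} at time $t$ if its contact edge is active at all times in $[t-\omega,t)$. At negative times, exactly the preloaded contacts count as active.

\begin{lemma}[forces]\label{forces}
All edges of the machine other than contact edges are active at all times, and $|x_i-z_B|\le0.4$ on $B^+$. Consider a link from a finite block $B$ to a block $B'$, and let $V=z_{B'}-z_B$. Its force on $B$ has the following properties.
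\begin{itemize}
\item[(a)] For a wire, $F\approx V/(n_0+2r)$.
\item[(b)] For a contact, up to an error $\ell^{-1+o(1)}$, the force lies in $[0,1]$ if $V\ge0$ and in $[-1,0]$ if $V\le0$.
\item[(c)] If $|V|\ge\rho+\eta$ for a contact, then $F\approx0$. We then say that the blocks are \emph{out of reach}.
\item[(d)] A contact with $|V|\le0.21$ is engaged. An engaged contact has $F\approx V/\rho$. If in addition $|V|\le\rho-\eta$, it is still engaged one step later.
\end{itemize}
\end{lemma}

\begin{proof}
Assume inductively that the first assertion holds before time $t$. By \eqref{slow} and Lemma~\ref{flat}, the opinions on a rim of $B$ are $\approx z_B(t)$ at all nonnegative times in $[t-\omega,t]$.

In a cell, $x_i(t)$ is the expected opinion seen by a lazy walk that runs backward in time from $(i,t)$ along active edges. We stop the walk on a rim, after $\omega$ steps, or at time $0$. The solution of $\Delta\Theta=-1$ that vanishes on the rim is $O(\ell^6)$ by the commute time bound, both in a half-cell and in the cell of a wire. For a contact we use the same $\Theta$ on both half-cells. It takes equal values at the tips, so $\Delta\Theta=-1$ whether the contact edge is active or not. In all cases each step lowers the mean of $\Theta$ by at least $1/11$. Hence the walk avoids the rims for $\omega$ steps with probability at most $e^{-\ell/C}$.

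At a tip $v$, the edge leaving $B^+$ contributes at most $1$ in absolute value to $\sum_{j\in\mathscr N_v}(x_j-x_v)$, and $\Delta\phi(v)=-1$. So $x-\phi$ and $-x-\phi$ are subsolutions for a lazy walk confined to the half-cell. Together with the initial condition, this gives
\begin{equation}\label{apriori}
|x_i(t)-z_B(t)|\le\phi(i)+\ell^{-1+o(1)}\quad\hbox{on every half-cell of }B.
\end{equation}
Since $2r\le7/9$, all edges of $B^+$ are active at time $t$.

Suppose that a link is active throughout $[t-\omega,t)$. The loaded state for the values $z_B(t)$ and $z_{B'}(t)$ is harmonic. It is $\approx x$ on the rims, and also at time $0$ if $t<\omega$. So it is $\approx x(t)$ on the whole cell. For a wire its increments along the path are at most $0.03$. Hence the wire is active at time $t$, which completes the induction.

Now $F\approx(x_v-z_B)/r$. The comparison with the loaded state gives (a) and the formula in (d). It also shows that the gap across an engaged contact edge is $\approx|V|/\rho$, which gives the last claim in (d). The backward walk shows that $x_v$ lies between $z_B$ and $z_{B'}$, up to the usual error. With \eqref{apriori} this gives (b).

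By \eqref{slow} and \eqref{apriori}, the gap across a contact edge differs from $|V(t)|$ by at most $2r+o(\eta)$ at all nonnegative times in $[t-\omega,t]$. If $|V|\le0.21$, the edge is active at these times, so the contact is engaged. If $|V|\ge\rho+\eta$, it is inactive at these times. The walk from $v$ then stays in its half-cell, which gives (c). For $t<\omega$ these two conclusions agree with our convention on negative times, since initially $|V|<\rho$ for preloaded contacts and $|V|>2$ for the others.
\end{proof}

By \eqref{force} and Lemma~\ref{forces}, an anchor of value $a$ satisfies $\tau\eta\dot z=a-z+O(\eta)$. Hence it stays within $O(\eta)$ of $a$. Let $p_j$, $f_j$ and $q=q_k$ be the values $z_B$ of tine $j$, finger $j$ and the drum of level $k$. Put
\[
u_k=\frac M{M+4}(q_k-4),\qquad u=u_{k+1}.
\]
We drop the index $j$ from $p_j$ and $f_j$ when it is fixed. Write $F^{ab}$ for the mean force on $b$ of its contacts with $a$. Write $F^0$ and $F^i$ for the mean forces on a tine from its catch and from rung $i$. Then
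\begin{align}
k^2\tau\,\dot p&=u-p+b_jF^0+\sum_{i=1}^{130}100^{i+1}F^i+\delta F^{fp}+O(\eta),\label{tine}\\
k\tau\,\dot f&=-f+cF^{pf}+c\,\delta F^{qf}+O(\eta),\label{finger}\\
\tau\,\dot q&=M+8-q+(M+4)\sum_{j=1}^KF^{f_jq}+o(\delta).\label{drum}
\end{align}
The error in \eqref{drum} includes the pull of all the tines of level $k-1$, which is
\[
O\Big(\frac{K_{k-1}w_{k-1}}{\delta_k^2w_k}\Big)=\delta^{-224+256-2+o(1)}=o(\delta).
\]
This is where five dimensions are used: there is room for the number of links to grow faster than the time scale.

\subsection{Frequency multiplication}
By \eqref{slow}, a value cannot cross an interval of length at least $\eta$ on which its increments point the other way. We use this repeatedly. Two blocks are called engaged if all contacts between them are engaged. The next lemma describes a slow block dragging a faster one.

\begin{lemma}[dragging]\label{drag}
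Let $y$ and $z$ be the values of two blocks of level $k$ joined by contacts, both measured from a common origin in a common direction. Let $F$ be the mean force of these contacts on the second block. Suppose that
\[
\tau'\dot z=-z+c'F+o(1),\qquad\dot y=O(1/(k\tau')),\qquad y\ge-1,
\]
where $\tau'\ge\tau$ and $M\le c'\le2M$. Suppose that $y\le2$ and $|y-z|\le1/5$ at some time $t'$. Let $t''$ be the first later time at which $y\ge c'+\rho-0.02$. Then the following hold from time $t'$ on.
\begin{itemize}
\item[(i)] We have $|y-z|\le1/5$ until $y$ first exceeds $2$.
\item[(ii)] The blocks are engaged until $t''$. From the first time that $y\ge3$ until $t''$, we have $z=c'y/(c'+\rho)+o(1)$.
\item[(iii)] We have $z\le c'+o(1)$. The blocks are out of reach if $y\ge c'+2$, or if $y\ge c'+\rho-0.02$ and $z\le c'-1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $V=y-z$. While the blocks are engaged, $\tau'\dot V=y-(1+c'/\rho)V+o(1)$. This gives (i). It also keeps $|V|\le\rho\,(1-0.01/(c'+\rho))$ until $t''$, so the blocks stay engaged by Lemma~\ref{forces}(d). The difference $U=V-\rho y/(c'+\rho)$ satisfies $\tau'\dot U=-(1+c'/\rho)U+o(1)$. Since $y$ needs at least $k\tau'/C$ steps to pass from $2$ to $3$, we have $U=o(1)$ afterwards, which is (ii). Finally, (iii) follows from $F\le1+o(1)$ and $1<\rho<1.78$.
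\end{proof}

We call the drum of level $k$ \emph{regular} with \emph{starting times} $0=s_0<s_1<\dots<s_m$ if $u_k\ge-0.01$ at all times and the following hold for each $n$. Put $s_n^+=s_n+(1-k^{-2})T_k$.
\begin{itemize}
\item[(R1)] We have $|u_k(s_n)-(M-1)|\le\ell_k^{-20}$. At all nonnegative times in $[s_n-\tau_k,s_n^+]$,
\[
|\tau_k\dot u_k-(M-u_k)|\le\delta_k .
\]
\item[(R2)] If $n=m$, then $u_k\ge3$ from $s_n$ on. If $n<m$, there are times $a$ and $b$ with $s_n^+\le a\le b-\tau_k$ and $b\le s_{n+1}-\tau_k$ such that
\begin{alignat*}{2}
u_k&\ge3\ \hbox{ on }[s_n,a],&\qquad u_k&\le4\ \hbox{ on }[a,b],\\
u_k&\le0.03\ \hbox{ on }[b-\tau_k,b],&\qquad u_k&\le M-1+\ell_k^{-20}\ \hbox{ on }[b,s_{n+1}].
\end{alignat*}
\end{itemize}
So a regular drum relaxes towards its rest position and makes one downward pulse between consecutive starting times.

\begin{lemma}[regularity preserving]\label{multiply}
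Let $k_0\le k<N$. If the drum of level $k+1$ is regular, then so is the drum of level $k$. Its starting times are $0$ and, for each starting time $s$ of level $k+1$ and each $1\le j\le K_k$, one time in
\[
\big(s,\ s+\min\{2jT_k,\ T_{k+1}-T_k\}\big].
\]
All these times are distinct.
\end{lemma}

\begin{proof}
We argue under the hypothesis that $q\ge3.9$ up to the current time. Step~5 shows that then $q\ge4-o(1)$, so by \eqref{slow} the hypothesis never fails. Under it, a finger with $f\le2$ is out of reach of the drum. Lemma~\ref{forces}(b) and \eqref{tine}--\eqref{drum} give, in this order,
\[
p\ge-0.02,\qquad f\le c+o(1),\qquad q\le M+8+o(1).
\]
They also give $\dot p=O(1/(k^2\tau))$ and $\dot f=O(1/(k\tau))$.

\smallskip
\emph{Step 1: waiting.} Fix $j$ and put $X=p-\rho$ and $Y=f-f^*$. When $p\le1.8$ and $|p-f|\le1/5$, the tine and finger are engaged, and the rungs and the drum are out of reach. By the choice of $b_j$ and $f^*$, equations \eqref{tine} and \eqref{finger} become
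\begin{equation}\label{XY}
\begin{aligned}
k^2\tau\,\dot X&=u-\theta_j-X+b_j(1+F^0)+(\delta/\rho)(Y-X)+O(\eta),\\
k\tau\,\dot Y&=-Y+(c/\rho)(X-Y)+O(\eta).
\end{aligned}
\end{equation}
Call the pair $j$ \emph{armed} if the tine and its catch are engaged, $|p-f|\le1/5$, $X\le-\gamma$ and $Y\le0$. All pairs are armed at time $0$.

An armed pair stays armed as long as $u\le\theta_j-3M\gamma$. Indeed, $1+F^0=-X/\rho+O(\eta)$ while it is armed. So \eqref{XY} gives $\dot X<0$ when $X\in[-2\gamma,-\gamma]$, and $\dot Y<0$ when $Y\in[-\eta,0]$. The other two conditions persist by Lemmas~\ref{forces}(d) and~\ref{drag}(i).

\smallskip
\emph{Step 2: the timetable.} Let $s$ be a starting time of level $k+1$, and let $\mathcal I$ be the corresponding interval in (R1). Assume that all pairs are armed from the beginning of $\mathcal I$ until $s$. This is true for $s=0$, and Step~4 passes it on to the next starting time.

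On $\mathcal I$ we have $M-u\ge\frac12e^{-(k+1)^6}=\delta^{o(1)}$. Hence
\[
\tau_{k+1}\dot u=(1+O(\delta^{1/2}))(M-u).
\]
Let $t_0=s$, and let $t_j$ be the first time after $s$ at which $u\ge\theta_j$. Then
\begin{equation}\label{gaps}
t_j-t_{j-1}=(1+O(\delta^{1/2}))T_k\qquad(1\le j\le K).
\end{equation}
By the choice of $K$, the time $t_K+k^{10}\tau$ still lies in $\mathcal I$.

For fixed $j$ let $\sigma=(M-\theta_j)\tau_k/\tau_{k+1}$. Then $\sigma\ge\delta^{225}$, which is much larger than $\gamma$. At nonnegative times within $k^{10}\tau$ of $t_j$ we have $\tau\dot u=(1+o(1))\sigma$. So $u\le\theta_j-\sigma/2$ on $[s,t_j-\tau]$, and pair $j$ stays armed until $t_j-\tau$.

\smallskip
\emph{Step 3: release and flight.} Let $t^-=\max\{0,t_j-k^{10}\tau\}$. By Lemma~\ref{drag}(i), the system \eqref{XY} holds from $t^-$ until $p$ first exceeds $1.8$. During this time $1+F^0\ge-O(\eta)$ and $u-\theta_j\ge-2k^{10}\sigma$. After we discard the term $b_j(1+F^0)$, one step of \eqref{XY} is monotone in $(X,Y)$. It has the subsolution
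\[
X=Y=-4k^{10}\sigma-A\big(1-1/(k^2\tau)\big)^{t-t^-}.
\]
We take $A=3$ if $t^->0$. If $t^-=0$, the initial condition allows $A=0$. Since $e^{-k^8}=o(\sigma)$, in both cases $X,Y\ge-5k^{10}\sigma$ from time $t_j$ on.

From time $t_j+\tau$ on we also have $u-\theta_j\ge\sigma/2$, and therefore
\[
k^2\tau\,\dot X\ge\sigma/3-(1+\delta/\rho)X .
\]
So $X$ reaches $\sigma/10$ within $O(k^2\tau\log k)$ steps. The catch is then out of reach.

For the rest of $\mathcal I$ we have $u\ge M-1$. We claim that $k^2\tau\dot p\ge1/2$ whenever $\rho+\sigma/10\le p\le M+10.8$. If $p\le M-2$, then $u-p\ge1$ and no rung pulls down. Otherwise the value of some rung $i$ exceeds $p$ by an amount in $[0.1,0.2]$. This rung is engaged, so $F^i\ge1/18$. The higher rungs do not pull down, and the lower ones pull down by at most $100^{i+1}/99+o(1)$ in total. The net force of the rungs thus exceeds $400$, while $u-p\ge-12$. This proves the claim. So $p$ rises to $M+10.8$ in $O(k^2\tau)$ steps and stays above $M+10.7$ for the rest of $\mathcal I$.

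Apply Lemma~\ref{drag} with $(y,z,c',\tau')=(p,f,c,k\tau)$ and $t'=t_j-\tau$. The finger follows the tine up. At the time $t''$ of that lemma, which we call $t_j^*$, we have $f\ge c-0.03$. After $t_j^*$ we have $k\tau\dot f=-f+o(1)$ whenever $f\le c-1$, and at all times once $p\ge c+2$. Hence the finger falls below $c-1$ and then decreases until it is near $0$. From time $t_j+k^3\tau$ to the end of $\mathcal I$ we have $f=o(1)$.

\smallskip
\emph{Step 4: reset.} After $\mathcal I$, as long as $u\ge3$, equation \eqref{tine} keeps $p\ge2.9$. Every finger is then out of reach of its tine and stays at $o(1)$. If $s$ is the last starting time, this lasts forever. Otherwise let $a$ and $b$ be as in (R2) for level $k+1$.

On $[a,b]$ we have $u\le4$. A finger stays at $o(1)$ until its tine reaches $p\le2$. From then on $p\le4.1$ by \eqref{tine}, and so $f\le5$ by \eqref{finger}.

On $[b-\tau_{k+1},b]$ we have $u\le0.03$. There $k^2\tau\dot p\le-0.005$ whenever $p\ge0.04$. Indeed, the rungs are out of reach if $p\le M-4$, and otherwise $u-p\le-M/2$ while the rungs exert less than $10^{263}$. So within $O(k^2\tau_k)=o(\tau_{k+1})$ steps we have $|p|\le0.05$, and then $|f|\le0.06$ by \eqref{finger}. By Lemma~\ref{forces}(d), all pairs are armed at time $b$. By (R2) and Step~1 they stay armed until the next starting time.

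\smallskip
\emph{Step 5: the drum.} We have shown that finger $j$ exceeds $2$ only during the intervals $[t_j-\tau,t_j+k^3\tau]$ and during resets. These intervals and the resets are pairwise disjoint, by \eqref{gaps} and Step~2. During resets all fingers are at most $5$. Call the drum \emph{free} if it is out of reach of all fingers. A free drum satisfies $\tau\dot u_k=M-u_k+o(\delta)$, and a free drum with $q\ge M$ stays free through a reset.

Consider the flight of finger $j$. Inductively, the drum has been free for at least $T_k/2$ steps before it, so $q=M+8+o(1)$. The drum stays free until $f$ first exceeds $M+5$. From then until $t_j^*$ we have $f\ge M+4$. Whenever $q\le f$, equation \eqref{drum} gives $\tau\dot q\ge0.09$, whereas $\tau\dot f=o(1)$. So $q\ge f-o(1)$ until $t_j^*$. In particular $|q-f|\le1/5$ at time $t_j^*$.

Apply Lemma~\ref{drag} from $t'=t_j^*$ with
\[
y=M+8-f,\qquad z=M+8-q,\qquad c'=M+4,\qquad\tau'=\tau .
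\]
Note that $u_k=M(c'-z)/c'$. Part (iii) gives $q\ge4-o(1)$ and $u_k\ge-o(1)$, as promised. Let $a'$ and $b'$ be the first times after $t_j^*$ at which $y\ge c'+\rho-3.5$ and $y\ge c'+\rho-0.02$. By part (ii), from the first time that $y\ge3$ until $b'$,
\[
u_k=\frac{M}{c'+\rho}(c'+\rho-y)+o(1).
\]
Now $y$ is increasing near these two thresholds, and $\tau\dot y=o(1)$. Hence $b'-a'\ge\tau$. Moreover $u_k\ge3$ until $a'$, $u_k\le4$ on $[a',b']$, and $u_k\le0.03$ on $[b'-\tau,b']$.

After $b'$ the finger continues to fall. By part (iii), the drum is free whenever $q\ge5$, and at all times once $f\le2$. So it rises to $q=5$ and then relaxes freely. Let $s'$ be the first time after $b'$ at which $u_k\ge M-1$. Then
\[
t_j\le s'\le t_j+2k^3\tau,\qquad|u_k(s')-(M-1)|\le\ell^{-20}.
\]
The free rise from $q=5$ takes more than $\tau$ steps. So $b'\le s'-\tau$, and the drum is free from $s'-\tau$ until the next flight. Since $k^3\tau=k^{-3}T_k$, it follows from \eqref{gaps} that the next flight, if there is one, begins after $s'+(1-k^{-2})T_k$. Likewise the drum is free from time $0$ until after $(1-k^{-2})T_k$.

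Thus (R1) and (R2) hold, with $0$ and the times $s'$ as starting times. The stated bounds on $s'$ follow from \eqref{gaps} and the choice of $K$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{T1}]
Write $|i|$ for the graph distance from $o$, and let $R\ge2$. If $D<4$, take $\chi_i=(1-|i|/R)_+$ and $g_i=1/R$. Then $\kappa\le CR^{D-4}$. If $D=4$, take
\[
\chi_i=\Big(1-\frac{\log(1+|i|)}{\log R}\Big)_+,\qquad g_i=\frac2{(1+|i|)\log R}.
\]
On every edge we have $|\psi_i-\psi_j|\le C(1+|i|)^{-2}/\log R$. Also $\sum_{|i|\le R+1}(1+|i|)^{-4}\le C\log R$. Hence $\kappa\le C/\log R$. In both cases $\chi_o=1$ and $Z_0\le CR^D$.

Define
\[
\xi_t=2\sum_i\chi_i^4\big(\alpha_i(t)-\mathbb E[\alpha_i(t)\mid\mathscr F_t]\big)\|y_i(t)\|^2 .
\]
For fixed $R$ these are bounded martingale differences. Lemma~\ref{energy} and \eqref{beta} give
\[
\beta\sum_{t<T}\|\dot x_o(t)\|^2\le CR^D+CT\kappa+\sum_{t<T}\xi_t .
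\]
Taking expectations, with $R=T^{1/4}$ if $D<4$ and $R=T^{1/8}$ if $D=4$, gives the stated rates.

For fixed $R$, the last sum is $o(T)$ almost surely. So $\limsup_TT^{-1}\sum_{t<T}\|\dot x_o(t)\|^2\le C\kappa$ almost surely. We let $R\to\infty$ along the integers and apply the Cauchy-Schwarz inequality.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{T2}]
In the truncation at level $N$, the top drum has no fingers. By \eqref{drum} it is regular, with the single starting time $0$. By Lemma~\ref{multiply}, all drums are regular.

By induction on $m$, each starting time $s$ of level $m$ gives rise to $\prod_{k_0\le k<m}K_k$ starting times of level $k_0$ in $[s,s+T_m]$. Different $s$ give disjoint sets of times. Since $\sum_kk^{-2}<\infty$, there is $c_1>0$, independent of $m$ and $N$, with
\[
\prod_{k_0\le k<m}K_k\ge c_1T_m .
\]

Let $T\ge T_{k_0}$, and choose $m$ with $T_m\le T<T_{m+1}$. Choose $N>m$ so large that the truncated and the full machine have the same initial opinions within distance $T$ of the drum of level $k_0$. The opinions on that drum then agree up to time $T$.

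Level $m$ has the starting time $0$ and, for each $1\le j\le K_m$, a further starting time that is at most $2jT_m$. At least $T/(3T_m)$ of these lie in $[0,T-T_m]$. So level $k_0$ has at least $c_1T/3$ starting times in $[0,T]$. At each of them $q_{k_0}\ge M+6.9$, and between any two of them $q_{k_0}$ drops below $4.1$. By Lemma~\ref{forces}, every vertex of this drum crosses $[5,M+6]$ at least $c_1T/3-1$ times before time $T$.

Translate the machine so that such a vertex is the origin. For $d>5$, place the machine in $\Z^5\times\{0\}$ and give all other vertices the opinion $3M$. The opinions lie in an interval of length $4M<10^{301}$. Shifting them and multiplying by $\epsilon$ completes the proof.
\end{proof}

\end{document}
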